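\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\uv}{u_{\mathtt{V}}}
\newcommand{\up}{u_{\mathtt{P}}}
\newcommand{\umin}{u_{\mathtt{Pmin}}}
\newcommand{\umax}{u_{\mathtt{Vmax}}}
\newcommand{\xs}{x_{\mathtt{S}}}
\newcommand{\xI}{x_{\mathtt{I}}}
\newcommand{\xr}{x_{\mathtt{R}}}
\newcommand{\cP}{c_{\mathtt{P}}}
\newcommand{\cV}{c_{\mathtt{V}}}
\newcommand{\cI}{c_{\mathtt{I}}}
\newcommand{\ls}{\lambda_{\mathtt{S}}}
\newcommand{\lr}{\lambda_{\mathtt{R}}}
\newcommand{\fP}{\phi_{\mathtt{P}}}
\newcommand{\fV}{\phi_{\mathtt{V}}}
\newcommand{\hb}{\hat{\beta}}

\title{A short proof that optimal vaccination is non-singular\\ in the SIRI epidemic model with linear costs}
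\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study vaccination and protection in the Susceptible-Infected-Recovered-Infected (SIRI) model over a finite horizon, with a running cost that is linear in both inputs. We take the vaccination cost and the initial susceptible and infected fractions to be positive. Maitra, Hota, Gupta and Hero proved that the vaccination input has no singular arc if the reinfection rate exceeds the first-infection rate and three further conditions on the parameters hold. Their proof uses iterated Lie brackets and a separate exclusion of simultaneous singularities. We give a proof of a few lines that uses neither. On a singular arc both co-states would be explicit positive constants. This switches protection off, and one co-state equation then fails. One more step removes all four conditions: for any positive infection, reinfection and recovery rates, every optimal vaccination input takes an extreme value at almost every time. We also show that under the original four conditions this input is zero almost everywhere.
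\end{abstract}

\section{Introduction}\label{sec:intro}

For many diseases, neither recovery nor vaccination prevents a later infection. The SIRI model describes this by giving susceptible and recovered individuals different infection rates \cite{GWM,PDL}. If the cost of an intervention is proportional to the number of people who receive it, the associated optimal control problem is affine in the inputs. The maximum principle then fixes an input only where its switching function is nonzero. To conclude that an input is bang-bang, one has to exclude singular arcs, on which the switching function vanishes.

For models without reinfection, this question goes back at least to Morton and Wickwire \cite{MW} and Behncke \cite{Behncke}. Bang-bang vaccination has since been established for minimum-time problems \cite{BBSG}, under a cap on the infected fraction \cite{DFG}, and for metapopulations \cite{MA}. These papers work directly with the co-state equations. Singular vaccination can occur once demography is included, as Ledzewicz and Sch\"attler \cite{LS} showed by a Lie bracket analysis.

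The SIRI problem with both vaccination and protection was treated by Maitra, Hota, Gupta and Hero \cite{MHGH}. Their main result \cite[Theorem 4.3]{MHGH} excludes singular vaccination under Assumptions \ref{as:imm} and \ref{as:par} below. Their proof computes five Lie brackets and uses a $3\times3$ determinant to show that the two inputs are not singular together. It then expands one second-order bracket in a basis formed by three other vector fields, and examines each extreme value of the protection input. We know of no other published proof.

The main contribution of this paper is an elementary proof of that theorem (Theorem \ref{th:main}). The two co-state equations have almost all of their terms in common. Subtracting them shows that both co-states are positive constants on a singular arc, and substituting these constants gives a contradiction. Constancy of a co-state on a singular arc has been used for the SIR model, for instance by Freddi and Goreac \cite[Section 8]{FG}. The point here is that it also determines the \emph{other} input, so that neither simultaneous singularity nor a case distinction has to be considered.

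We add two short complements, on which the proof of Theorem \ref{th:main} does not depend. Like that theorem, they are stated for a positive vaccination cost and positive initial susceptible and infected fractions. Theorem \ref{th:all} drops both assumptions and shows that the vaccination switching function vanishes only on a null set. In particular, it excludes singular vaccination under partial immunity, a case left open in \cite{MHGH}. Proposition \ref{pr:zero} gives a condition, implied by the two assumptions, under which the optimal policy does not vaccinate at all.

The model is recalled in Section \ref{sec:model}, and the control problem and its optimality conditions in Section \ref{sec:ocp}. Section \ref{sec:sing} contains the results and their proofs. Section \ref{sec:num} compares them with the simulations in \cite{MHGH}, and Section \ref{sec:concl} lists some remaining questions.

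\section{Controlled SIRI epidemiological model}\label{sec:model}

We use the notation of \cite{MHGH}. The susceptible, infected and recovered fractions $\xs,\xI,\xr$ obey
\begin{equation}\label{eq:siri}
\begin{aligned}
\dot x_{\mathtt S}&=-\beta\xs\xI\up-\xs\uv,\\
\dot x_{\mathtt I}&=(\beta\xs+\hb\xr)\xI\up-\gamma\xI,\\
\dot x_{\mathtt R}&=-\hb\xr\xI\up+\xs\uv+\gamma\xI,
\end{aligned}
\end{equation}
where $\beta,\hb,\gamma>0$ are the rates of first infection, reinfection and recovery. The vaccination rate is $\uv$, and the level of protection is $1-\up$. Admissible inputs are measurable functions on $[0,T]$ with
\[
0<\umin\le\up\le1,\qquad 0\le\uv\le\umax .
\]
The initial fractions are given. They are nonnegative, sum to one, and satisfy $\xs(0),\xI(0)>0$.

\begin{lemma}[Positivity of the states]\label{le:pos}
For all admissible inputs, \eqref{eq:siri} has a unique solution on $[0,T]$. It satisfies $\xs,\xI>0$, $\xr\ge0$ and $\xs+\xI+\xr=1$, and $\xs$ is strictly decreasing.
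\end{lemma}

\begin{proof}
The right-hand side is polynomial in the state with bounded measurable coefficients, so there is a unique local solution. The three equations sum to zero. The first two have the form $\dot x=a(t)x$, so $\xs$ and $\xI$ stay positive. Then $\dot x_{\mathtt R}\ge-\hb\xI\up\xr$, so $\xr\ge0$. The solution is therefore bounded and extends to $[0,T]$. Finally, $\dot x_{\mathtt S}<0$ almost everywhere (a.e.).
\end{proof}

\section{Optimal control problem}\label{sec:ocp}

Given weights $\cV>0$ and $\cP,\cI\ge0$, the problem is to minimize
\begin{equation}\label{eq:cost}
\int_0^T\big[\cP(1-\up)(\xs+\xr)+\cV\uv\xs+\cI\xI\big]\,dt
\end{equation}
over admissible inputs, subject to \eqref{eq:siri}. The conditions $\xs(0),\xI(0),\cV>0$ are in force throughout. The proof in \cite{MHGH} uses them too, and Remark \ref{re:deg} treats the boundary cases.

\subsection{Structure of optimal control inputs}

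Take $\xs$ and $\xr$ as the state variables, with $\xI=1-\xs-\xr$, and let $\ls,\lr$ be their co-states. With
\[
\psi:=\cV+\lr-\ls ,
\]
the Hamiltonian is
\[
H=\cP(1-\up)(1-\xI)+\cI\xI+\gamma\lr\xI-\up\xI(\beta\ls\xs+\hb\lr\xr)+\uv\xs\psi .
\]
The switching functions are the coefficients of $\up$ and $\uv$ in $H$:
\begin{equation}\label{eq:phi}
\fP=-\cP(1-\xI)-\xI(\beta\ls\xs+\hb\lr\xr),\qquad \fV=\xs\psi .
\end{equation}
The co-state equations $\dot\lambda_{\mathtt S}=-\partial H/\partial\xs$ and $\dot\lambda_{\mathtt R}=-\partial H/\partial\xr$ are
\begin{equation}\label{eq:adj}
\dot\lambda_{\mathtt S}=Q+\up\xI\,\beta\ls-\uv\psi,\qquad
\dot\lambda_{\mathtt R}=Q+\up\xI\,\hb\lr ,
\end{equation}
where the common term comes from the dependence of $H$ on $\xI$:
\[
Q:=\cI-\cP(1-\up)+\gamma\lr-\up(\beta\ls\xs+\hb\lr\xr).
\]
Subtracting the two equations eliminates $Q$:
\begin{equation}\label{eq:psi}
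\dot\psi=\uv\psi+\up\xI(\hb\lr-\beta\ls).
\end{equation}

An admissible pair $(\up,\uv)$ is a \emph{candidate optimal control} if it minimizes $H$ at almost every time along the absolutely continuous solution of \eqref{eq:adj} with $\ls(T)=\lr(T)=0$. This means that, a.e.,
\begin{equation}\label{eq:min}
\up=\begin{cases}1&\text{if }\fP<0,\\ \umin&\text{if }\fP>0,\end{cases}
\qquad\qquad
\uv=\begin{cases}\umax&\text{if }\fV<0,\\ 0&\text{if }\fV>0.\end{cases}
\end{equation}
These are the conditions of \cite[Section 3.3]{MHGH}, where the co-state of the accumulated cost is identically one. By Pontryagin's principle for a fixed horizon and a free endpoint \cite[Theorem 22.2 and Corollary 22.3]{Clarke}, every optimal control is a candidate. The input $\uv$ is \emph{singular} on an interval if $\fV$ vanishes identically there.

\section{Non-existence of singular control inputs}\label{sec:sing}

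\subsection{Non-singularity of the vaccination input}

The hypotheses of \cite[Theorem 4.3]{MHGH} are the following.

\begin{assumption}\label{as:imm}
Immunity is compromised, that is, $\hb>\beta$.
\end{assumption}

\begin{assumption}\label{as:par}
The parameters satisfy
\begin{enumerate}[(i)]
\item $(\beta-\hb)(\cI-\cP)\ne-\beta\cV\gamma$;
\item $(\beta-\hb)\cI+\beta\hb\cV-\beta\cV\gamma<0$;
\item $(\beta-\hb)\big(\cI-\cP(1-\umin)\big)+\beta\hb\cV\umin<0$.
\end{enumerate}
\end{assumption}

We prove that theorem without using (i) or (iii).

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:imm} and \ref{as:par}(ii) hold. For every candidate optimal control, there is no nonempty open interval on which $\uv$ is singular.
\end{theorem}

\begin{proof}
Suppose that $\fV=\xs\psi$ vanishes on such an interval. All relations below hold a.e.\ on it. Since $\xs>0$, we have $\psi=0$, that is, $\ls-\lr=\cV$. Since $\up\xI>0$, equation \eqref{eq:psi} gives $\beta\ls=\hb\lr$. Hence both co-states are constant:
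\begin{equation}\label{eq:k}
\beta\ls=\hb\lr=k,\qquad k:=\frac{\beta\hb\cV}{\hb-\beta}.
\end{equation}
Assumption \ref{as:imm} gives $k>0$. Therefore $\fP=-(1-\xI)(\cP+k\xI)<0$, and $\up=1$ by \eqref{eq:min}. The second equation in \eqref{eq:adj} now reads
\[
0=\dot\lambda_{\mathtt R}=\Big(\cI-k+\frac{\gamma k}{\hb}\Big)+2k\xI .
\]
The bracket is the left-hand side of Assumption \ref{as:par}(ii) divided by $\beta-\hb<0$, so it is positive. So is $2k\xI$, a contradiction.
\end{proof}

In particular, the two inputs are never singular on a common interval under these hypotheses. In \cite{MHGH}, this fact is needed as a preliminary step.

\begin{remark}[Boundary cases]\label{re:deg}
If $\xs(0)=0$, then $\fV\equiv0$ and there is nobody to vaccinate, so this case must be excluded. Either one of the other two positivity conditions can be dropped from Theorem \ref{th:main}. If $\xI(0)=0$, then $\xI\equiv0$, so $\dot\psi=\uv\psi$ with $\psi(T)=\cV>0$, and $\fV>0$ throughout. If instead $\cV=0$, then \eqref{eq:k} gives $\ls=\lr=0$ on a singular arc. There \eqref{eq:min} gives $\cP(1-\up)=0$, and \eqref{eq:adj} gives $\cI=0$, contrary to (ii).
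\end{remark}

\subsection{Removal of the assumptions}

Without the assumptions, $k$ may be negative, and the last equation in the proof above may have a solution $\xI$. However, that equation would hold $\xI$ constant, and the dynamics do not allow this.

We use a standard fact: \emph{if an absolutely continuous function is constant a.e.\ on a measurable set, then its derivative is zero a.e.\ on that set.} Indeed, a level set has only countably many isolated points, and at each of its other points the derivative is zero if it exists.

\begin{theorem}\label{th:all}
Let $\beta,\hb,\gamma,\cV>0$ and $\cP,\cI\ge0$ be arbitrary, and let $\xs(0),\xI(0)>0$. For every candidate optimal control, the set $Z=\{t\in[0,T]:\fV(t)=0\}$ has measure zero. Consequently, $\uv\in\{0,\umax\}$ a.e.
\end{theorem}

\begin{proof}
Suppose that $Z$ has positive measure. On $Z$ we have $\psi=0$, so $\dot\psi=0$ and $\beta\ls=\hb\lr$ a.e.\ on $Z$. As $\ls-\lr=\cV>0$, it follows that $\beta\ne\hb$ and that \eqref{eq:k} holds a.e.\ on $Z$, with $k\ne0$. Thus, a.e.\ on $Z$, we have $\fP=-(1-\xI)(\cP+k\xI)$ and
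\begin{equation}\label{eq:rel}
0=\dot\lambda_{\mathtt R}=\cI-\cP+\frac{\gamma k}{\hb}+\up\big(\cP+k(2\xI-1)\big).
\end{equation}
Choose $E\subset Z$ of positive measure on which $\cP+k\xI$ is always positive, always negative, or always zero. In the first two cases, $\up$ is constant a.e.\ on $E$ by \eqref{eq:min}, and then so is $\xI$ by \eqref{eq:rel}. In the third case, $\xI$ is constant on $E$. The coefficient of $\up$ in \eqref{eq:rel} is then $-k(1-\xI)\ne0$, so $\up$ is constant a.e.\ on $E$ as well.

In every case $\dot x_{\mathtt I}=0$ a.e.\ on $E$, which by \eqref{eq:siri} means
\[
\up\big(\hb(1-\xI)+(\beta-\hb)\xs\big)=\gamma .
\]
Since $\beta\ne\hb$, this makes $\xs$ constant a.e.\ on $E$. But $\xs$ is strictly decreasing, a contradiction. The last claim follows from \eqref{eq:min}.
\end{proof}

\begin{remark}
Equation \eqref{eq:rel} is a rearrangement of the relation $\up=-1/\kappa$ that \cite{MHGH} obtains from the bracket expansion. Likewise, $\cP+k\xI=0$ is the condition given there by the determinant. Both follow from \eqref{eq:k} by substitution.
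\end{remark}

\subsection{Practical implication of the assumptions}

If $\hb>\beta$, vaccination moves an individual into the class that is more easily infected, so one expects it not to be used. We confirm this by a positivity argument for the co-states, of the kind used in \cite[Lemma 1]{MA}.

\begin{prop}\label{pr:zero}
Let $\hb\ge\beta$ and $\cI\ge\cP(1-\umin)$; both follow from Assumptions \ref{as:imm} and \ref{as:par}(iii). Then every candidate optimal control has $\fV\ge\cV\xs>0$ on $[0,T]$, and hence $\uv=0$ a.e.
\end{prop}

\begin{proof}
Put $p=\lr-\ls$ and $q=-\lr$. By \eqref{eq:adj} and \eqref{eq:psi},
\begin{align*}
-\dot p&=-\beta\up\xI\,p+(\hb-\beta)\up\xI\,q+\big[-\uv\psi\big],\\
-\dot q&=\beta\up\xs\,p+\big(\up(\beta\xs+\hb\xr-\hb\xI)-\gamma\big)q+\big[\cI-\cP(1-\up)\big].
\end{align*}
The first square bracket is nonnegative by \eqref{eq:min}, and the second by hypothesis. So $y(s)=(p,q)(T-s)$ solves $y'=A(s)y+b(s)$ with $y(0)=0$, where $b\ge0$ and $A$ is bounded with nonnegative off-diagonal entries. Choose $m$ so that $A+m\,\mathrm{Id}$ has nonnegative entries. Then $e^{ms}y$ solves a linear system all of whose Picard iterates, starting from zero, are nonnegative. Thus $p\ge0$, and $\fV=\xs(\cV+p)\ge\cV\xs$.
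\end{proof}

\section{Comparison with earlier numerical results}\label{sec:num}

Three parameter sets are simulated in \cite[Section 5]{MHGH}, all with $\umin=0.2$. The first two have $\hb>\beta$, and $(\cP,\cI)$ equals $(7.1,7)$ and $(0.3,5)$, respectively. Proposition \ref{pr:zero} applies to both and proves the behavior $\uv=0$ observed there.

The third set is $(\cP,\cV,\cI,\beta,\hb,\gamma)=(0.3,3,5,3,2,0.1)$. The computed solution is reported to have $\up=\umin$ and a smoothly varying $\uv$, which is interpreted as singular. By Theorem \ref{th:all}, an exact optimal control has no such arc. This can also be checked by hand: here $k=-18$, and \eqref{eq:rel} with $\up=0.2$ becomes $7.2\,\xI=7.46$, which is impossible for $\xI\le1$. We have not repeated the simulation and do not identify the cause of the discrepancy.

\section{Conclusions and future work}\label{sec:concl}

On a singular vaccination arc of problem \eqref{eq:siri}--\eqref{eq:cost}, both co-states would be explicit constants. This observation proves the theorem of Maitra, Hota, Gupta and Hero in a few lines. It also shows that, for a positive vaccination cost and positive initial susceptible and infected fractions, optimal vaccination takes only extreme values almost everywhere, whichever of the two infection rates is larger.

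We have not bounded the number of vaccination switches outside the range of Proposition \ref{pr:zero}, and we have not excluded singular arcs of the protection input. Both questions are left for future work.

\begin{thebibliography}{99}

\bibitem{Behncke} H. Behncke, Optimal control of deterministic epidemics, \emph{Optimal Control Appl. Methods} 21 (2000), 269--285.

\bibitem{BBSG} L. Bolzoni, E. Bonacini, C. Soresina, M. Groppi, Time-optimal control strategies in SIR epidemic models, \emph{Math. Biosci.} 292 (2017), 86--96; arXiv:1706.04447.

\bibitem{Clarke} F. Clarke, \emph{Functional Analysis, Calculus of Variations and Optimal Control}, Springer, 2013.

\bibitem{DFG} M. Della Rossa, L. Freddi, D. Goreac, Optimality of vaccination for an SIR epidemic with an ICU constraint, \emph{J. Optim. Theory Appl.} 204 (2025); arXiv:2407.08425.

\bibitem{FG} L. Freddi, D. Goreac, Infinite horizon optimal control of a SIR epidemic under an ICU constraint, arXiv:2306.10513 (2023).

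\bibitem{GWM} M. G. M. Gomes, L. J. White, G. F. Medley, Infection, reinfection, and vaccination under suboptimal immune protection: epidemiological perspectives, \emph{J. Theoret. Biol.} 228 (2004), 539--549.

\bibitem{LS} U. Ledzewicz, H. Sch\"attler, On optimal singular controls for a general SIR-model with vaccination and treatment, \emph{Discrete Contin. Dyn. Syst.}, Supplement (2011), 981--990.

\bibitem{MHGH} U. Maitra, A. R. Hota, R. Gupta, A. O. Hero, Optimal protection and vaccination against epidemics with reinfection risk, arXiv:2504.08191 (2025).

\bibitem{MW} R. Morton, K. H. Wickwire, On the optimal control of a deterministic epidemic, \emph{Adv. Appl. Probab.} 6 (1974), 622--635.

\bibitem{MA} L. M. Moschen, M. S. Aronna, Bang-bang optimal control of vaccination in metapopulation epidemics with linear cost structures, \emph{IEEE Control Syst. Lett.} (2025); arXiv:2503.15154.

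\bibitem{PDL} R. Pagliara, B. Dey, N. E. Leonard, Bistability and resurgent epidemics in reinfection models, \emph{IEEE Control Syst. Lett.} 2 (2018), 290--295.

\end{thebibliography}

\end{document}
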